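# A SHORT CONVERGENCE PROOF FOR A RELAXED PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Dong, Ke, He and Qin for their relaxed projection method for variational inequalities in Euclidean space. The operator is continuous and strongly monotone near the feasible set and satisfies Fukushima's condition at infinity. The steps are normalized, and their lengths tend to zero and are not summable. The proof rests on one inequality and one set of indices. It needs no error bound, no auxiliary lemma on recursive inequalities and no Slater point. We also show that the theorem is false with the stepsize as originally printed, which has a misplaced square, and that it holds with that stepsize whenever the step lengths tend to zero.

**Keywords.** Variational inequality; Relaxed projection; Subgradient projection; Split feasibility problem; Split equality problem.

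## 1. Introduction

Let $\mathbb E$ be a finite dimensional Euclidean space, let $c:\mathbb E\to\mathbb R$ be convex, and suppose that $C=\{x\in\mathbb E: c(x)\le 0\}$ is nonempty. Given $f:\mathbb E\to\mathbb E$, the variational inequality asks for a point $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in C. \tag{1.1}$$

The classical projection method takes a step $u^k=x^k-\tau_kf(x^k)$ and projects $u^k$ onto $C$, which may be expensive. Fukushima [1] projected instead onto the halfspace obtained by linearizing $c$ at $x^k$. Dong, Ke, He and Qin [2] linearized $c$ at $u^k$. Their main result [2, Theorem 4.8] states that the new method converges under Fukushima's assumptions, recalled as (A1)–(A3), (B1) and (B2) in Section 4.

The argument in [2] follows [1], to which it refers for most details. It shows in turn that the iterates are bounded, that $\operatorname{dist}[x^k,C]\to0$, that $\|x^{k+1}-x^k\|\to0$, and finally that $x^k\to x^*$. The second stage needs Slater's condition, a contraction estimate for the distance to $C$, and a lemma on real sequences.

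Fukushima's theorem was extended by Censor and Gibali [3], by Cegielski et al. [4] and by Gibali et al. [5]. The analysis in [4] does not need Slater's condition, but it still proves $\operatorname{dist}[x^k,C]\to0$ first, using the theory of quasi-shrinking operators. Asymptotic feasibility is also a separate stage in the recent work of Behling et al. [6], who treat paramonotone operators and square summable steps. In Hilbert spaces, He and Yang [7] and Gibali et al. [8] proved strong convergence of related methods for operators that are Lipschitz continuous and strongly monotone on the whole space. Neither property is assumed here.

In this paper we remove the second and third stages and reduce the last one to a single passage to the limit. We examine only the indices at which

$$\|x^k-x^*\|^2+\sqrt{\rho_0+\dots+\rho_{k-1}}$$

increases, where $\rho_k$ is the prescribed step length. Along these indices, one inequality gives both feasibility and optimality of the cluster points. At all other indices the distance to $x^*$ decreases.

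The boundedness argument is Fukushima's (see [1, Lemma 3] and [4, Lemma 4.2]). Comparing an iterate with the last index of increase is an idea of Maingé [9], developed into general lemmas by Saejung and Yotkaew [10] and by He and Yang [7]. Our contribution is to apply it after adding the square root, whose increments come from the Abel–Dini theorem [11]. This disposes of the usual separate case of an eventually monotone sequence, and no contractive recursion is needed.

One correction is necessary. The stepsize is printed in [2] as $\tau_k=\rho_k/\|f(x^k)\|^2$, whereas the proof there computes with $\tau_k=\rho_k/\|f(x^k)\|$ (see the proof of [2, Lemma 4.6]). We prove the theorem for the latter rule. The printed rule is treated in Proposition 4.4.

Section 2 lists the standard facts that we use, and Section 3 explains the choice of indices. Section 4 contains the proof. Section 5 gives a common proof of the two weak convergence theorems of [2] for consistent split problems.

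## 2. Preliminaries and Assumptions

We use three textbook results. The first holds in every real Hilbert space.

**Lemma 2.1** ([12, Chapter 3]). *Let $T$ be nonempty, closed and convex, and let $P_T$ be the metric projection onto $T$. For every $p$ and every $y\in T$, we have $\langle p-P_Tp,\,y-P_Tp\rangle\le0$, and hence*

$$\|P_Tp-y\|^2+\|P_Tp-p\|^2\le\|p-y\|^2 .$$

**Lemma 2.2** ([13, Corollary 10.1.1, Theorems 23.4 and 24.7]). *A convex function $c:\mathbb E\to\mathbb R$ is continuous and has a subgradient at every point. Its subgradients are bounded on bounded sets.*

**Lemma 2.3** ([14, Theorem 2.3.3]). *If $C\subseteq\mathbb E$ is nonempty, closed and convex, and $f$ is continuous and strongly monotone on $C$, then* (1.1) *has exactly one solution.*

Given a point $p$ and a subgradient $\xi\in\partial c(p)$, the set

$$\{x: c(p)+\langle\xi,x-p\rangle\le0\}$$

is closed and convex, and it contains $C$ by the subgradient inequality. We write $\Pi_c(p)$ for the projection of $p$ onto this set. The choice of $\xi$ is always arbitrary. Since $\Pi_c(p)$ lies in the set,

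$$c(p)\le\|\xi\|\,\|\Pi_c(p)-p\| . \tag{2.1}$$

Throughout, we assume that $C\ne\emptyset$. A point with $c(x)<0$ is not required.

## 3. Motivations

Put $a_k=\|x^k-x^*\|^2$. To prove $a_k\to0$, we may ignore any iterations at which $a_k$ decreases, provided that infinitely many iterations remain and that $a_{k+1}\to0$ along them. Suppose that we keep the iterations with $a_k-a_{k+1}<\theta_k$, for some thresholds $\theta_k>0$.

Infinitely many iterations are kept if $\sum_k\theta_k=\infty$. On the other hand, a step of length $\rho_k$ taken away from the solution should lower $a_k$ by an amount of order at least $\rho_k$. We therefore expect the kept iterates to approach $x^*$ if $\theta_k/\rho_k\to0$.

When $\sum_k\rho_k=\infty$, both requirements are met by the increments of $\sqrt{\rho_0+\dots+\rho_{k-1}}$. The next section turns this observation into a proof.

## 4. Convergence of the Relaxed Projection Algorithm

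**Algorithm 4.1** ([2, Algorithm 4.1]). Choose $x^0\in\mathbb E$. For $k=0,1,\dots$, compute

$$u^k=x^k-\tau_kf(x^k),\qquad x^{k+1}=\Pi_c(u^k).$$

Stop if $x^{k+1}=x^k$ and $c(x^k)\le0$.

Let $C_\delta=\{x\in\mathbb E:\operatorname{dist}[x,C]<\delta\}$. The assumptions on $f$ are those of [1, 2].

**(A1)** $f$ is continuous on $C_\delta$ for some $\delta>0$.

**(A2)** There are $\alpha,\delta>0$ such that $\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in C_\delta$.

**(A3)** There are $z\in C$, $\beta>0$ and a bounded set $D$ such that $\langle f(x),x-z\rangle\ge\beta\|f(x)\|$ for all $x\notin D$.

The parameters $\rho_k>0$ satisfy

$$\textbf{(B1)}\ \ \lim_{k\to\infty}\rho_k=0,\qquad\qquad\textbf{(B2)}\ \ \sum_{k=0}^\infty\rho_k=\infty ,$$

and the stepsize is

$$\tau_k=\rho_k/\|f(x^k)\|. \tag{4.1}$$

If $f(x^k)=0$, the value of $\tau_k$ does not affect the iteration, and we set $\tau_k=\rho_k$.

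**Theorem 4.2.** *Assume* (A1)–(A3), (B1) *and* (B2). *Then* (1.1) *has a unique solution $x^*$, and Algorithm 4.1 with stepsize* (4.1) *either stops at $x^*$ or generates a sequence converging to $x^*$.*

*Proof.* Lemma 2.3 provides $x^*$. If the algorithm stops at $x^k$, then $x^k\in C$, and Lemma 2.1 gives $\langle-\tau_kf(x^k),y-x^k\rangle\le0$ for all $y\in C$. Thus $x^k=x^*$.

Suppose that it does not stop. By (4.1) and (B1), $u^k-x^k\to0$. Put $d_k=\|x^{k+1}-u^k\|$. For every $y\in C$, Lemma 2.1 gives

$$\|x^{k+1}-y\|^2+d_k^2\le\|u^k-y\|^2=\|x^k-y\|^2-\tau_k\langle f(x^k),x^k+u^k-2y\rangle. \tag{4.2}$$

*Step 1: the iterates are bounded.* Take $y=z$, and let $k$ be so large that $\|u^k-x^k\|\le2\beta$. If $x^k\notin D$, then (A3) yields

$$\langle f(x^k),x^k+u^k-2z\rangle\ge\big(2\beta-\|u^k-x^k\|\big)\|f(x^k)\|\ge0,$$

so $\|x^{k+1}-z\|\le\|x^k-z\|$. If $x^k\in D$, then $\|x^{k+1}-z\|\le\|u^k-z\|\le\sup_{x\in D}\|x-z\|+2\beta$. By induction, $\{x^k\}$ is bounded, and so is $\{u^k\}$.

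*Step 2: the iterates converge.* Define

$$a_k=\|x^k-x^*\|^2,\qquad t_k=\Big(\sum_{j<k}\rho_j\Big)^{1/2},\qquad K=\{k: a_{k+1}+t_{k+1}>a_k+t_k\}.$$

By (B2), $t_k\to\infty$. Hence $a_k+t_k\to\infty$, and $K$ is infinite. For $k\in K$, inequality (4.2) with $y=x^*$ gives

$$d_k^2+\tau_k\langle f(x^k),x^k+u^k-2x^*\rangle\le a_k-a_{k+1}<t_{k+1}-t_k\le\frac{\rho_k}{t_{k+1}}. \tag{4.3}$$

Since $\tau_kf(x^k)\to0$ and the iterates are bounded, (4.3) shows that $d_k\to0$ along $K$.

Let $x^k\to\bar x$ along a subsequence of $K$. Then $u^k\to\bar x$ as well, so (2.1) with $p=u^k$ and Lemma 2.2 give $c(\bar x)\le0$. Thus $\bar x\in C$. By (A1), $f(x^k)\to f(\bar x)$, and so $\rho_k/\tau_k$ is bounded along the subsequence. Dropping $d_k^2$ from (4.3), dividing by $\tau_k$ and passing to the limit, we obtain $\langle f(\bar x),\bar x-x^*\rangle\le0$. Now (A2) and (1.1) give

$$\alpha\|\bar x-x^*\|^2\le\langle f(\bar x),\bar x-x^*\rangle-\langle f(x^*),\bar x-x^*\rangle\le0 .$$

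Hence $x^*$ is the only cluster point of the bounded sequence $\{x^k\}_{k\in K}$. Because $u^k-x^k\to0$ and $d_k\to0$ along $K$, it follows that $a_{k+1}\to0$ along $K$.

Finally, $a_{k+1}<a_k$ for $k\notin K$. Therefore $a_n\le a_{m+1}$ for $n>\min K$, where $m$ is the largest element of $K$ below $n$. Since $m\to\infty$ as $n\to\infty$, we conclude that $a_n\to0$. $\square$

**Remark 4.3.** The same proof gives the following.

(i) Assumptions (A1) and (A2) may be replaced by two weaker ones: $f:\mathbb E\to\mathbb E$ is continuous at each point of $C$, and (1.1) has a solution $x^*$ with $\langle f(x),x-x^*\rangle>0$ for all $x\in C\setminus\{x^*\}$.

(ii) The convergence holds for Fukushima's method with the identity metric, in which $x^{k+1}$ is the projection of $u^k$ onto $\{x:c(x^k)+\langle\eta_k,x-x^k\rangle\le0\}$ with $\eta_k\in\partial c(x^k)$. One replaces (2.1) by $c(x^k)\le\|\eta_k\|\,\|x^{k+1}-x^k\|$.

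We now turn to the stepsize as printed in [2].

**Proposition 4.4.** *Assume* (A1)–(A3), (B1) *and* (B2), *and replace* (4.1) *by $\tau_k=\rho_k/\|f(x^k)\|^2$.*

(i) *If $\|u^k-x^k\|\to0$, then $x^k\to x^*$.*

(ii) *Without this additional condition, $\{x^k\}$ may diverge, even if $C$ has a Slater point.*

*Proof.* (i) The proof of Theorem 4.2 uses (4.1) only to know that $u^k-x^k\to0$ and that $\rho_k/\tau_k$ is bounded whenever $f(x^k)$ is bounded. Both facts hold here.

(ii) Let $\mathbb E=\mathbb R$, $c(x)=|x|-2$ and $f(x)=x$. Then (A1) and (A2) hold, and (A3) holds with $z=0$, $\beta=1$ and $D=[-1,1]$. Let $\{x^k\}$ run successively through the blocks

$$(-1)^m\Big(1,\ \frac{m-1}{m},\ \dots,\ \frac1m\Big),\qquad m=1,2,\dots,$$

and put $\rho_k=x^k(x^k-x^{k+1})$. Inside the $m$th block we have $0<\rho_k\le1/m$, and at its last term $\rho_k=1/m+1/m^2$. So (B1) and (B2) hold. Moreover,

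$$u^k=x^k-\rho_k/x^k=x^{k+1}\in C,$$

so the projection leaves $u^k$ fixed. Thus the algorithm generates $\{x^k\}$, which takes each of the values $1$ and $-1$ infinitely often. $\square$

The condition in (i) is formula (4.3) of [2], on which the proof given there relies.

## 5. Some Applications

The two applications in [2] also follow directly from Lemma 2.1 and (2.1). The argument is the standard one based on Fejér monotonicity [12, Chapter 5], and we include it for completeness.

Let $\mathscr H_1,\mathscr H_2,\mathscr H_3$ be real Hilbert spaces. Let $c:\mathscr H_1\to\mathbb R$ and $q:\mathscr H_2\to\mathbb R$ be convex and everywhere subdifferentiable, with subgradients bounded on bounded sets. Both functions are suprema of continuous affine functions, and hence weakly lower semicontinuous. Put $C=\{c\le0\}$ and $Q=\{q\le0\}$.

Both methods use a bounded linear operator $G$, a residual $r^k$ and the step

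$$p^k=w^k-\lambda_k\frac{\|r^k\|^2}{\|G^*r^k\|^2}\,G^*r^k, \tag{5.1}$$

with $p^k=w^k$ if $r^k=0$.

**5.1. The split feasibility problem.** Given a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$, we seek $w\in C$ with $Aw\in Q$. Algorithm 5.3 of [2] is (5.1) with $\lambda_k=\rho_k/2$ in the notation of that algorithm, and

$$G=A,\qquad r^k=Aw^k-\Pi_q(Aw^k),\qquad w^{k+1}=\Pi_c(p^k).$$

**5.2. The split equality problem.** Given bounded linear operators $A:\mathscr H_1\to\mathscr H_3$ and $B:\mathscr H_2\to\mathscr H_3$, we seek $w=(x,y)\in C\times Q$ with $Ax=By$. Write $p^k=(u^k,v^k)$. Algorithm 5.8 of [2] is (5.1) with $\lambda_k=2\sigma_k$ in the notation of that algorithm, and

$$G(x,y)=Ax-By,\qquad r^k=Gw^k,\qquad w^{k+1}=\big(\Pi_c(u^k),\Pi_q(v^k)\big).$$

**Theorem 5.1** ([2, Theorems 5.7 and 5.12]). *For either problem, suppose that a solution exists and that $\inf_k\lambda_k(2-\lambda_k)>0$. Then $\{w^k\}$ converges weakly to a solution.*

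*Proof.* Let $w$ be any solution. Then $\langle G^*r^k,w^k-w\rangle\ge\|r^k\|^2$. This follows from Lemma 2.1 for the first problem and is an equality for the second. In particular, (5.1) is well defined.

Put $e_k=\|r^k\|^2/\|G^*r^k\|$, with $e_k=0$ if $r^k=0$. Then $\|p^k-w^k\|\le2e_k$ and $\|r^k\|\le\|G\|e_k$. Expanding $\|p^k-w\|^2$ and using Lemma 2.1, we get

$$\|w^{k+1}-w\|^2+\|w^{k+1}-p^k\|^2+\lambda_k(2-\lambda_k)e_k^2\le\|w^k-w\|^2 .$$

So $\|w^k-w\|$ converges, and $w^{k+1}-p^k$, $p^k-w^k$ and $r^k$ all tend to zero.

Let $w^k\rightharpoonup\bar w$ along a subsequence. Along it, $p^k\rightharpoonup\bar w$ and $Gw^k\rightharpoonup G\bar w$. For the first problem, apply (2.1) to $c$ at $p^k$ and to $q$ at $Aw^k$. Weak lower semicontinuity gives $\bar w\in C$ and $A\bar w\in Q$. For the second, apply (2.1) at $u^k$ and at $v^k$ to get $\bar w\in C\times Q$, and note that $r^k\to0$ gives $G\bar w=0$. Thus every weak cluster point is a solution.

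If $\bar w$ and $\hat w$ are two weak cluster points, then $\|w^k-\bar w\|^2-\|w^k-\hat w\|^2$ converges. Hence so does $\langle w^k,\bar w-\hat w\rangle$, which forces $\bar w=\hat w$. The bounded sequence $\{w^k\}$ therefore converges weakly. $\square$

## 6. Concluding Remarks

With the normalized stepsize (4.1), the convergence theorem of [2] follows from the projection inequality (4.2), applied once at $z$ and once at $x^*$. The relations $\operatorname{dist}[x^k,C]\to0$ and $\|x^{k+1}-x^k\|\to0$, which the original proof must establish beforehand, are now consequences of the theorem. The proof of Theorem 4.2 uses compactness, so it is finite dimensional, like the original result.

## References

[1] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58–70.

[2] Q.L. Dong, S.H. Ke, S. He, X. Qin, A new relaxed projection and its applications, J. Nonlinear Funct. Anal. 2021 (2021), Article ID 19.

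[3] Y. Censor, A. Gibali, Projections onto super-half-spaces for monotone variational inequality problems in finite-dimensional space, J. Nonlinear Convex Anal. 9 (2008), 461–475.

[4] A. Cegielski, A. Gibali, S. Reich, R. Zalas, An algorithm for solving the variational inequality problem over the fixed point set of a quasi-nonexpansive operator in Euclidean space, Numer. Funct. Anal. Optim. 34 (2013), 1067–1096.

[5] A. Gibali, S. Reich, R. Zalas, Iterative methods for solving variational inequalities in Euclidean space, J. Fixed Point Theory Appl. 17 (2015), 775–811.

[6] R. Behling, Y. Bello-Cruz, A.N. Iusem, D. Liu, L.-R. Santos, On circumcentered direct methods for monotone variational inequality problems, arXiv:2506.17814, 2025.

[7] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013), Article ID 942315.

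[8] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, Optimization 66 (2017), 417–437.

[9] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[10] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[11] K. Knopp, Theory and Application of Infinite Series, 2nd English ed., Blackie, London, 1951.

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[14] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I, Springer, New York, 2003.
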